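# Optimal generalization exponents for learning unitaries from random product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network (QNN) that reproduces a unitary on random product states also reproduces it on typical entangled states. For $T$ trainable gates and $N$ training states, Caro et al. bound the test risk by twice the training cost plus a term of order $(T/N)^{1/2}$, up to logarithms. We determine how far the exponent $1/2$ can be raised for QNNs with a fixed gate layout. For products of Haar-random or random stabilizer qubits the answer is $3$. Every smaller exponent is valid with the same factor of two, and explicit circuits rule out every larger one, whatever constant multiplies the training cost. For tensor powers of any fixed $2$-design, the optimal exponent is the reciprocal of an entropy contraction coefficient. If only the second moment of the training states is known to match a locally scrambled ensemble, it is $2$. Training ensembles with identical risks can therefore need different amounts of data.

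## I. Introduction

Learning a unitary from examples is most practical when the inputs are easy to prepare. Caro et al. [1] showed that random product inputs suffice. They compared the risks of different *locally scrambled* ensembles and applied the in-distribution bound of Ref. [2]. The result is that, with high probability,

$$R_{\mathcal P}(\alpha)\le 2\,C_N(\alpha)+O\Big(\sqrt{T\log T/N}\Big).\tag{1}$$

Here $C_N$ is the cost on $N$ training states, $R_{\mathcal P}$ is the risk on a possibly different testing ensemble, and $T$ counts trainable gates.

The comparison of risks is now well understood. Favre, Angrisani and Holmes [3] found its tight constants and extended it to other ensembles, relying on existing bounds for the finite-sample term. For general QNN tasks with random labels, that term is reported to be optimal [4]. A multiplicative allowance on the training cost permits more: standard relative deviation inequalities [5] give $\tilde O(T/N)$. In distribution-free classification, a rate of this form is the best possible [6].

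In this article we show that unitary learning goes well beyond that rate, and we find where the improvement stops. For locally scrambled training states, the last term of Eq. (1) can be replaced by $O((T\log N/N)^\kappa)$ for every $\kappa<3$. For Haar-random product states it cannot be so replaced for any $\kappa>3$. Bringing this term below $\epsilon$ thus takes about $T/\epsilon^{1/3}$ training states, compared with $T/\epsilon^2$ from Eq. (1) and $T/\epsilon$ from relative deviations.

We also find the optimal exponent for the tensor powers of every fixed $2$-design. It separates ensembles that no comparison of risks can distinguish, and it grows linearly with the size of Haar-random blocks. As in Ref. [1], $N$ counts distinct training inputs. The number of copies or queries is a different resource, studied in Ref. [7].

## II. Results

### A. Framework

Let $U$ be an $n$-qubit target unitary. A *$T$-gate QNN* is a family

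$$V(\alpha)=F_T\,g_T(\alpha)\,F_{T-1}\cdots g_1(\alpha)\,F_0 ,$$

where the $F_i$ are arbitrary fixed unitaries and each $g_i(\alpha)$ is a unitary on a fixed pair of qubits. Gates may share parameters, and every occurrence is counted.

The training inputs $\psi_1,\dots,\psi_N$, with $N\ge2$, are drawn independently from an ensemble $\mathcal Q$ of pure states. The loss, training cost and risk are

$$\ell_\alpha(\psi)=1-|\langle\psi|U^\dagger V(\alpha)|\psi\rangle|^2,\qquad C_N(\alpha)=\frac1N\sum_{j=1}^N\ell_\alpha(\psi_j),\qquad R_{\mathcal P}(\alpha)=\mathbb E_{\psi\sim\mathcal P}\,\ell_\alpha(\psi).$$

**Definition 1 (Locally scrambled ensembles).** The class $\mathbb S_{\rm LS}$ consists of the laws of $\tilde U\bigotimes_{i=1}^n|\phi_i\rangle$, where the $\phi_i$ are independent Haar-random qubits and $\tilde U$ is an independent random unitary. The class $\mathbb S^{(2)}$ consists of the ensembles whose second moment $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes2}$ equals that of a member of $\mathbb S_{\rm LS}$.

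The first class is that of Ref. [1]. The second contains the class $\mathbb S^{(2)}_{\rm LS}$ of Ref. [1], which matches moments of the preparing unitaries. Risks depend only on the second moment of the states, so Eq. (1) holds throughout $\mathbb S^{(2)}$.

**Definition 2 (Generalization exponent).** A number $\kappa$ is *achievable* for a class $\mathbb S$ of training ensembles if there are constants $K,c$ with the following property. For all $n,T,N$, all $\mathcal Q\in\mathbb S$ and $\mathcal P\in\mathbb S^{(2)}$, every target and every $T$-gate QNN, with probability at least $1/2$,

$$R_{\mathcal P}(\alpha)\le K\,C_N(\alpha)+c\,(T\log N/N)^\kappa\quad\text{for all }\alpha .$$

The *generalization exponent* of $\mathbb S$ is the supremum of the achievable $\kappa$.

We write $\tau$ for the normalized trace and set $f_A(\psi)=\langle\psi|A|\psi\rangle$. Logarithms are natural. Let $\nu$ be a state $2$-design on a block of $k$ qubits, of dimension $D=2^k$. Define

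$$\kappa(\nu)=\inf\left\{\frac{\tau(b\log b)}{\mathbb E_\nu[f_b\log f_b]}\;:\;b\ge0,\ \tau(b)=1,\ b\ne\mathbb 1\right\}.\tag{2}$$

Its reciprocal is the coefficient with which the measurement defined by $\nu$ contracts relative entropy to the maximally mixed state.

We treat three cases together.

| Case | Training class $\mathbb S$ | $\kappa_*$ |
|---|---|---|
| (i) | $\mathbb S^{(2)}$ | $2$ |
| (ii) | $\mathbb S_{\rm LS}$ | $3$ |
| (iii) | tensor powers of a fixed $2$-design $\nu$ | $\kappa(\nu)$ |

The ensembles in (iii) lie in $\mathbb S^{(2)}$, since they share their second moments with products of Haar-random blocks.

### B. Analytical Results

The proofs are in Appendix B.

#### 1. Faster out-of-distribution generalization

**Theorem 1 (Upper bound).** In each case, let $1\le\kappa<\kappa_*$. In case (i), $\kappa=2$ is also allowed. There is a constant $c$, depending only on $\kappa$ and, in case (iii), on $\nu$, such that the following holds. For every $\mathcal Q\in\mathbb S$, target $U$, $T$-gate QNN and $\beta\in(0,1)$, with probability at least $1-\beta$,

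$$R_{\mathcal P}(\alpha)\le\max\left\{2\,C_N(\alpha),\ c\left(\frac{T\log N+\log(1/\beta)}{N}\right)^{\kappa}\right\}\tag{3}$$

simultaneously for all $\alpha$ and all $\mathcal P\in\mathbb S^{(2)}$.

The bound is independent of $n$, and the QNN need not be able to represent $U$.

For products of single-qubit states, the local cost $C_N^L$ of Ref. [1] satisfies $C_N\le nC_N^L$. Equation (3) therefore also holds with $2nC_N^L$ in place of $2C_N$, with the second term unchanged.

#### 2. Optimality of the exponents

**Theorem 2 (Lower bound).** In each case, let $\kappa>\kappa_*$ and $K\ge1$. There is a constant $c$, depending only on $\kappa$, $K$ and, in case (iii), on $\nu$, such that the following holds. Suppose

$$c\log^2N\le T\le N,\qquad n\ge c\log N,$$

with $k\mid n$ in case (iii). Then there are an $n$-qubit ensemble $\mathcal Q\in\mathbb S$ and a QNN with at most $T$ two-qubit gates, fixed gates included, with this property. For the target $U=\mathbb 1$, with probability at least $3/4$, every minimizer $\alpha_{\rm opt}$ of $C_N$ satisfies

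$$R_{\mathcal P}(\alpha_{\rm opt})\ge K\,C_N(\alpha_{\rm opt})+\left(\frac{T}{N\log T}\right)^{\kappa}\quad\text{for all }\mathcal P\in\mathbb S^{(2)}.\tag{4}$$

In case (ii), $\mathcal Q$ is the ensemble of products of Haar-random qubits.

The QNN is fixed before the data are drawn, and Eq. (4) includes the in-distribution choice $\mathcal P=\mathcal Q$.

To see that a given $\kappa>\kappa_*$ is not achievable, apply Theorem 2 with an exponent between $\kappa_*$ and $\kappa$, and let $N=T^2\to\infty$. Comparing with Theorem 1 in case (i) shows in passing that $\kappa(\nu)\ge2$. The two theorems together give:

**Corollary 1.** In each of the three cases, the generalization exponent equals $\kappa_*$.

#### 3. Dependence on the training ensemble

**Theorem 3 (Values of the exponent).**

(a) If $\nu$ is a single-qubit $2$-design invariant under inversion of the Bloch sphere, then $\kappa(\nu)=3$. This covers Haar-random qubits and the six stabilizer states.

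(b) If $\nu$ is uniform on the vertices of a regular tetrahedron on the Bloch sphere, then $\kappa(\nu)\le\log2/\log(4/3)<2.41$.

(c) If $\nu$ is the Haar ensemble on $k$ qubits, then as $k\to\infty$,

$$\kappa(\nu)=(1+o(1))\,\frac{k\log2}{1-\gamma}\approx1.64\,k,$$

where $\gamma$ is Euler's constant.

Stabilizer and tetrahedral product states assign exactly the same risk to every pair of unitaries. By (a) and (b), their generalization exponents nevertheless differ.

## III. Discussion

At the level of risks, entangling the training states gains at most a constant factor [1, 3]. At the level of finite samples it raises the exponent, roughly in proportion to the block size. The choice among single-qubit designs matters as well.

These are statements about exponents. Our constants are large, and we have not settled the logarithmic factors or the endpoint $\kappa=3$. Theorem 2 limits guarantees phrased in terms of the training cost, even for a perfect optimizer. It is not a lower bound for every learning algorithm.

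The ensemble that attains the exponent $2$ matches second moments of states, and we do not claim that it lies in the class $\mathbb S^{(2)}_{\rm LS}$ as formally defined in Ref. [1]. Tetrahedral product states do lie in that class, because the tetrahedral group is a unitary $2$-design. Its exponent is therefore between $2$ and $2.41$, and the exact value is open.

## IV. Methods

Suppose the QNN errs on a subspace that occupies a fraction $a$ of the Hilbert space. Measuring a qubit along a random axis retains at most one third of its relative entropy to the maximally mixed state. As a result, the overlap of random product states with this subspace cannot be concentrated on an event of probability much below $a^{1/3}$. At least about $Na^{1/3}$ training states thus share the evidence of the error. A QNN can conceal the error on about $T$ states, and the two numbers balance at $a\approx(T/N)^3$.

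For the upper bound we turn this into a hypercontractive estimate for $f_A$. The link between entropy contraction and hypercontractivity goes back to Ahlswede and Gács [8] in the classical setting. Our tensorization step is a standard interpolation argument, related to Pisier's vector-valued Schatten spaces [9] and to King's multiplicativity results for measurement channels [10]. We then truncate the loss and bound the training cost from below only, in the spirit of Mendelson's small-ball method [11].

For the lower bound we use the method of types to find a subspace that is seen mainly by rare training states. A fixed circuit flips the phase on this subspace when a flag is raised. Trainable reflections recognize the rare states by their other qubits and lower the flag on them. This reduces the training cost while leaving the Haar risk unchanged.

---

# Supplementary Material

## Appendix A: Preliminaries

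Schatten norms are normalized: $\|F\|_p=\tau((F^\dagger F)^{p/2})^{1/p}$, with $\tau$ taken on the domain of $F$. We use two entropy functions,

$$\chi(x)=x\log x-x+1,\qquad \varphi(x)=\frac{\chi(1+x)+\chi(1-x)}2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .$$

For $\Lambda\ge1$ and $0\le x\le\Lambda$,

$$x\log^2x\le(x-1)^2\le2\Lambda\,\chi(x).\tag{A1}$$

The first inequality says that the logarithmic mean dominates the geometric mean. The second follows from $\chi(1)=\chi'(1)=0$ and $\chi''\ge1/\Lambda$.

We rely on the following known results.

**(F1) Relative deviations** [5, Theorem 5.1]. Suppose a family of events cuts out at most $S$ subsets of any $2N$ points. Let $P_N$ be the empirical law of $N$ independent samples from $P$. With probability at least $1-\beta$, every event $B$ in the family satisfies
$$P(B)-P_N(B)\le2\sqrt{P(B)\,\log(4S/\beta)/N}.$$

**(F2) Warren's bound**, in the form of Ref. [11]. A list of $s\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables has at most $(8e\Delta s/v)^v$ sign patterns, zero signs included.

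**(F3) Three-lines theorem** (see Ref. [12]). Let $F(z)$ be a matrix function that is bounded and continuous on $0\le\operatorname{Re}z\le1$ and analytic inside. If $\|F(it)\|_\infty\le L$ and $\|F(1+it)\|_2\le L$ for all real $t$, then $\|F(1/p)\|_{2p}\le L$ for $p>1$.

**(F4) Two-point inequality** [13]. For $1\le p\le2$ and $0\le r\le1$,
$$\sqrt{1+(p-1)r^2}\le\Big(\tfrac12(1+r)^p+\tfrac12(1-r)^p\Big)^{1/p}.$$

**(F5) Multiply controlled gates** [14]. An $X$ or $Z$ gate with $s$ controls can be implemented exactly with $O(s)$ two-qubit gates. This uses one additional qubit in an arbitrary state, which is restored.

We also use the standard consequence of Stirling's formula that $m$ independent draws from a fixed law $\mu$ on a finite alphabet have a given attainable type $\rho$ with probability $\exp(-m\,\mathrm{KL}(\rho\|\mu)+O(\log m))$.

## Appendix B: Analytical Results

### 1. Comparison of risks

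The first lemma is known. Ref. [1] proves it with $1/2$ in place of $2/3$, and Ref. [3] gives the tight comparison. We include the short argument.

**Lemma B.1.** Let $W=U^\dagger V(\alpha)$ and $h=1-|\tau(W)|^2$. Every $\mathcal P\in\mathbb S^{(2)}$ satisfies $\frac23h\le R_{\mathcal P}(\alpha)\le h$.

*Proof.* We may assume $\mathcal P\in\mathbb S_{\rm LS}$. Condition on $\tilde U$ and expand $\tilde U^\dagger W\tilde U=\sum_Pw_PP$ in Pauli strings. For products of Haar-random qubits, $\mathbb E f_Pf_{P'}=3^{-|P|}\delta_{PP'}$, where $|P|$ is the weight. Since $\sum_P|w_P|^2=1$, the conditional risk is $\sum_{P\ne\mathbb 1}|w_P|^2(1-3^{-|P|})$. Finally, $\sum_{P\neq\mathbb 1}|w_P|^2=h$. ∎

### 2. Entropy contraction for a single block

*Proof of Theorem 3.* (a) Write $b=\mathbb 1+\mathbf r\cdot\boldsymbol\sigma$ and let $\mathbf n$ be the random Bloch vector. Then $\tau(b\log b)=\varphi(|\mathbf r|)$. Inversion symmetry gives $\mathbb E f_b\log f_b=\mathbb E\,\varphi(\mathbf r\cdot\mathbf n)$.

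The power series shows that $\varphi(xy)\le y^2\varphi(x)$ for $|x|,|y|\le1$, and the design property gives $\mathbb E(\mathbf r\cdot\mathbf n)^2=|\mathbf r|^2/3$. Hence $\mathbb E\,\varphi(\mathbf r\cdot\mathbf n)\le\varphi(|\mathbf r|)/3$. The ratio of the two sides tends to $1$ as $\mathbf r\to0$.

(b) Take $b=2|v\rangle\langle v|$ with $v$ orthogonal to one of the four states. Then $f_b$ equals $0$ with probability $1/4$ and $4/3$ otherwise. The ratio in Eq. (2) is $\log2/\log(4/3)$.

(c) Let $\operatorname{Ent}(f)=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. This functional is convex and homogeneous, hence subadditive. It satisfies $\operatorname{Ent}(f)\le\operatorname{Var}(f)/\mathbb Ef$.

For $b=D|v\rangle\langle v|$, the variable $f_b/D$ has law $\mathrm{Beta}(1,D-1)$. This gives

$$\operatorname{Ent}(f_b)=e_D:=1+\log D-\sum_{j=1}^D\frac1j\ \longrightarrow\ 1-\gamma .$$

Thus $\kappa(\nu)\le\log D/e_D$. By spectral decomposition and subadditivity, we also have $\operatorname{Ent}(f_{b'})\le e_D\,\tau(b')$ for every $b'\ge0$.

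For the converse, take any $b\ge0$ with $\tau(b)=1$ and set $H=\tau(b\log b)=\tau(\chi(b))$. Let $\Lambda=D/\log^2D$, with $D$ so large that $\log\Lambda\ge2$. Split $b=b_0+b_1$ with $b_0=\min(b,\Lambda)$. Since $\chi\ge0$ and $\chi(x)\ge x(\log\Lambda-1)$ for $x\ge\Lambda$,

$$\tau(b_1)\le H/(\log\Lambda-1).$$

The Haar second moment gives

$$\operatorname{Ent}(f_{b_0})\le\frac{\tau(b_0^2)-\tau(b_0)^2}{(D+1)\,\tau(b_0)} .$$

If $\tau(b_0)\ge1/2$, this is at most $2\tau((b_0-1)^2)/D\le4\Lambda H/D$, by Eq. (A1) and $\chi(b_0)\le\chi(b)$. Otherwise $H\ge\tau(b_1)>1/2$, and it is at most $\Lambda/D\le2\Lambda H/D$. In both cases

$$\operatorname{Ent}(f_b)\le H\left(\frac{e_D}{\log\Lambda-1}+\frac4{\log^2D}\right)=H\,\frac{1-\gamma+o(1)}{\log D}.\qquad∎$$

### 3. Hypercontractivity and the upper bound

We first show that an inequality for one block extends to any number of blocks.

**Lemma B.2 (Tensorization).** Let $p,q>1$. Suppose $\|f_b\|_{L^q(\nu)}\le\|b\|_p$ for all $b\ge0$ on $\mathbb C^D$. Then $\|f_A\|_{L^q(\nu^{\otimes m})}\le\|A\|_p$ for all $m$ and all $A\ge0$ on $(\mathbb C^D)^{\otimes m}$.

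*Proof.* By continuity, assume $A>0$. Separate the first block from the rest, and put

$$Y=(\mathrm{id}\otimes\tau)(A^p),\qquad A_\psi=(\langle\psi|\otimes\mathbb 1)\,A\,(|\psi\rangle\otimes\mathbb 1).$$

We claim that

$$\|A_\psi\|_p\le\langle\psi|Y^{1/p}|\psi\rangle.\tag{B1}$$

Let $|v\rangle=Y^{1/(2p)}|\psi\rangle$ and $F(z)=A^{pz/2}\,(Y^{-z/2}|v\rangle\otimes\mathbb 1)$. On $\operatorname{Re}z=0$ both matrix powers are unitary, so $\|F(z)\|_\infty=\|v\|$. On $\operatorname{Re}z=1$,

$$\|F(z)\|_2^2=\langle v|Y^{-\bar z/2}\,Y\,Y^{-z/2}|v\rangle=\|v\|^2 .$$

By (F3), $\|F(1/p)\|_{2p}^2\le\|v\|^2$. This is Eq. (B1), because $F(1/p)^\dagger F(1/p)=A_\psi$.

Now use induction on $m$, then Eq. (B1), then the hypothesis:

$$\mathbb E f_A^q\le\mathbb E_{\psi\sim\nu}\|A_\psi\|_p^q\le\mathbb E_\nu f_{Y^{1/p}}^q\le\|Y^{1/p}\|_p^q=\|A\|_p^q.\qquad∎$$

**Lemma B.3 (Moment bound).** Let $\mathbb S$ and $\kappa$ be as in Theorem 1. There is $\varepsilon\in(0,1]$, depending only on $\kappa$ and, in case (iii), on $\nu$, such that

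$$\mathbb E_{\mathcal Q}\,f_A^{1+\varepsilon}\le\tau(A)^{1+\varepsilon-\varepsilon/\kappa}\tag{B2}$$

for all $\mathcal Q\in\mathbb S$ and all $0\le A\le\mathbb 1$.

*Proof.* *Case (iii).* Choose $\varepsilon\in(0,1]$ with $(1+D^2\varepsilon)/\kappa(\nu)\le1/\kappa$. Define $p>1$ by

$$1-\frac1p=\frac{\varepsilon}{\kappa(1+\varepsilon)} .$$

For $0\le x\le D$, Taylor's theorem in $\varepsilon$ and Eq. (A1) give

$$x^{1+\varepsilon}\le x+\varepsilon x\log x+\tfrac12\varepsilon^2D\,x\log^2x\le x+\varepsilon x\log x+\varepsilon^2D^2\chi(x).$$

Let $b\ge0$ with $\tau(b)=1$. Then $0\le f_b\le D$ and $\mathbb Ef_b=1$, so $\mathbb E\chi(f_b)=\mathbb Ef_b\log f_b$. Therefore

$$\log\mathbb Ef_b^{1+\varepsilon}\le\varepsilon(1+D^2\varepsilon)\,\mathbb Ef_b\log f_b\le\frac\varepsilon\kappa\,\tau(b\log b).$$

Jensen's inequality gives $\log\tau(b^p)\ge(p-1)\,\tau(b\log b)$. Together these yield $\|f_b\|_{L^{1+\varepsilon}}\le\|b\|_p$, which extends to all $b\ge0$ by homogeneity. By Lemma B.2 and $A^p\le A$,

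$$\mathbb Ef_A^{1+\varepsilon}\le\|A\|_p^{1+\varepsilon}\le\tau(A)^{(1+\varepsilon)/p}.$$

This is Eq. (B2).

*Case (ii).* Condition on $\tilde U$ and apply case (iii) to $\tilde U^\dagger A\tilde U$, with $\nu$ the single-qubit Haar ensemble. Here $\kappa(\nu)=3$ by Theorem 3(a).

*Case (i).* Take $\varepsilon=1$. It suffices to treat $\kappa=2$, that is, to show $\mathbb Ef_A^2\le\tau(A)^{3/2}$. The left side depends only on the second moment, so conditioning on $\tilde U$ again reduces us to products of Haar-random qubits. For $b=\mathbb 1+\mathbf r\cdot\boldsymbol\sigma$, (F4) gives $\mathbb Ef_b^2=1+|\mathbf r|^2/3\le\|b\|_{4/3}^2$. Lemma B.2 then gives $\mathbb Ef_A^2\le\|A\|_{4/3}^2\le\tau(A)^{3/2}$. ∎

*Proof of Theorem 1.* Consider the events $\{\psi:\ell_\alpha(\psi)>y\}$, indexed by $\alpha$ and $y\in\mathbb R$. For fixed $\psi$, the quantity $\ell_\alpha(\psi)-y$ is a polynomial of degree at most $2T$ in $v=32T+1$ real variables. These are $y$ and the real and imaginary parts of the gate entries.

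By (F2), the events cut out at most $(eN)^v$ subsets of $2N$ points. If $2N<v$, the same bound is trivial. Put

$$\delta=\frac{33T\log(eN)+\log(4/\beta)}N .$$

Since $2\sqrt{x\delta}\le x/20+20\delta$, (F1) shows that with probability at least $1-\beta$,

$$P_N(\ell_\alpha>y)\ge\tfrac{19}{20}\,\mathcal Q(\ell_\alpha>y)-20\delta\quad\text{for all }\alpha,y .$$

Integrating over $0<y<4t$ gives

$$C_N(\alpha)\ge\tfrac{19}{20}\,\mathbb E_{\mathcal Q}\min(\ell_\alpha,4t)-80\,t\delta\quad\text{for all }\alpha\text{ and all }t>0.\tag{B3}$$

Fix $\alpha$, and let $W$ and $h$ be as in Lemma B.1. We may assume $h>0$. Define

$$A=\tfrac14\,(W-\tau(W))^\dagger(W-\tau(W)),\qquad a=\tau(A)=h/4 .$$

Then $0\le A\le\mathbb 1$, and

$$\ell_\alpha(\psi)=\min_{z\in\mathbb C}\|(W-z)\psi\|^2\le4f_A(\psi).$$

Choose $t=20^{1/\varepsilon}a^{1-1/\kappa}$. By Lemma B.3, truncation removes little of the risk:

$$\mathbb E(\ell_\alpha-4t)_+\le4\,\mathbb E(f_A-t)_+\le4t^{-\varepsilon}\,\mathbb Ef_A^{1+\varepsilon}\le h/20 .$$

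Insert this and Lemma B.1 into Eq. (B3). Since $\frac{19}{20}(\frac23-\frac1{20})\ge\frac7{12}$,

$$C_N(\alpha)\ge\frac h2+\frac a3-80\,t\delta .$$

Either $h\le2C_N(\alpha)$, or $a<240\,t\delta$. The second alternative rearranges to $h<4\,(240\cdot20^{1/\varepsilon}\delta)^\kappa$. Since $R_{\mathcal P}(\alpha)\le h$ for every $\mathcal P\in\mathbb S^{(2)}$, Eq. (3) follows. ∎

### 4. Subspaces seen mainly by rare training states

In cases (i) and (ii), let $\nu$ from now on be the single-qubit Haar ensemble, so $k=1$ and $D=2$. By Theorem 3(a), case (ii) of Theorem 2 is then an instance of case (iii).

Given an orthonormal basis $|0\rangle,\dots,|D-1\rangle$ of a block, a *type projector* on $m$ blocks projects onto the strings in which each letter occurs a prescribed number of times.

**Lemma B.4.** Let $\kappa>\kappa_*$. There are constants $H,J>0$ with $H/J<\kappa$, and an integer $m_0$, with the following property. For every sufficiently large multiple $m$ of $m_0$, there are a type projector $A$, an ensemble $\mathcal Q_m$ and a set of states $B$, all on $m$ blocks, such that

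$$\mathbb E_{\mathcal Q_m}f_A=\tau(A)\ge e^{-mH-O(\log m)},\qquad\mathcal Q_m(B)\le e^{-mJ},\qquad\mathbb E_{\mathcal Q_m}[f_A1_{B^c}]\le O(1/m)\,\tau(A).$$

In case (i), $\mathcal Q_m\in\mathbb S^{(2)}$. Otherwise $\mathcal Q_m=\nu^{\otimes m}$.

*Proof.* *Cases (ii) and (iii).* By Eq. (2), choose $b$ such that $H=\tau(b\log b)$ and $J_0=\mathbb Ef_b\log f_b$ satisfy $H/J_0<\kappa$. Fix $0<J<J_0$ with $H/J<\kappa$.

Diagonalize $b=D\sum_x\rho_x|x\rangle\langle x|$. Choose nonnegative integers $m_x$ with sum $m$ and $|m_x-m\rho_x|<1$, and let $A$ be the corresponding type projector. Since $H$ is the relative entropy of $\rho$ to the uniform law, $\tau(A)=e^{-mH+O(\log m)}$. The design property gives $\mathbb Ef_A=\tau(A)$.

Writing $\phi_1,\dots,\phi_m$ for the block states, set

$$B=\Big\{\prod_{i=1}^mf_b(\phi_i)\ge e^{mJ}\Big\}.$$

As $\mathbb Ef_b=1$, Markov's inequality gives $\nu^{\otimes m}(B)\le e^{-mJ}$.

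Define probability measures $d\nu_x=D|\langle x|\phi\rangle|^2d\nu$. They satisfy $\sum_x\rho_x\,d\nu_x=f_b\,d\nu$. The probability measure $f_A\,d\nu^{\otimes m}/\tau(A)$ is the uniform mixture of the products $\nu_{x_1}\otimes\dots\otimes\nu_{x_m}$ over strings of the chosen type.

Only letters with $\rho_x>0$ occur in these strings. For such letters $d\nu_x\le\rho_x^{-1}f_b\,d\nu$, so $\log f_b$ has a finite second moment under $\nu_x$. Under each product in the mixture, $\sum_i\log f_b(\phi_i)$ therefore has mean $mJ_0+O(1)$ and variance $O(m)$. By Chebyshev's inequality, the mixture gives $B^c$ probability $O(1/m)$.

*Case (i).* Let $u=1/j$ for an integer $j\ge4$, and put $m_0=6j$. Let $A$ project onto bit strings with exactly $(\frac12+u)m$ zeros. Then

$$a:=\tau(A)=e^{-mH+O(\log m)},\qquad H=\varphi(2u).$$

Let $a_2=\mathbb Ef_A^2$ for products of Haar-random qubits. On one qubit, $\mathbb E|\langle x|\phi\rangle|^2|\langle y|\phi\rangle|^2=(1+\delta_{xy})/6$, which is a probability law on pairs of bits. Hence $a_2$ is the probability that $m$ independent pairs from this law form two strings of the chosen type.

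One way for this to happen is that $00,11,01,10$ occur with frequencies $\frac13+u,\frac13-u,\frac16,\frac16$. This joint type has relative entropy $\frac23\varphi(3u)$. Consequently

$$a^2/a_2\le e^{-mJ_0+O(\log m)},\qquad J_0=2\varphi(2u)-\tfrac23\varphi(3u)=u^2+O(u^4).$$

Since $H=2u^2+O(u^4)$ and $\kappa>2$, we can fix $j$ and $0<J<J_0$ with $H/J<\kappa$.

Now take a product of Haar-random qubits and apply an independent Haar-random element of the group of unitaries commuting with $A$. The resulting ensemble is in $\mathbb S_{\rm LS}$. It is the law of

$$\sqrt X\,|\omega_1\rangle+\sqrt{1-X}\,|\omega_0\rangle,\tag{B4}$$

where $\omega_1,\omega_0$ are Haar-random unit vectors in the range and kernel of $A$. The three variables are independent, with $\mathbb EX=a$ and $\mathbb EX^2=a_2$.

In the second moment of Eq. (B4), the uniform phase of $\omega_1$ removes every term with unequal numbers of $\omega_1$ kets and bras. The surviving coefficients are $X^2$, $X(1-X)$ and $(1-X)^2$. The second moment thus depends on the law of $X$ only through $a$ and $a_2$.

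Define $\mathcal Q_m$ by Eq. (B4) with $X$ replaced by a variable equal to $a_2/a$ with probability $a^2/a_2$, and to $0$ otherwise. This is legitimate because $a^2\le a_2\le a$. Both moments are preserved, so $\mathcal Q_m\in\mathbb S^{(2)}$.

Finally, take $B=\{f_A>0\}$. Then $f_A1_{B^c}=0$, and $\mathcal Q_m(B)=a^2/a_2\le e^{-mJ}$ for large $m$. ∎

### 5. The overfitting circuit and the lower bound

Constants in this subsection may depend on $\nu$, $\kappa$ and $K$.

We divide the blocks into a *signal* of $m$ blocks, a *counter* of $r$ blocks, an *address* of $s$ blocks, one *flag* block and at least one spare block. Here $r$ is the least integer with $D^r\ge(m+1)^D$. Every register holds part of the input, so no clean ancillas are available.

**Lemma B.5.** For a type projector $A$ on the signal, let

$$\Pi=A\otimes|0\rangle\langle0|_{\rm counter}\otimes|1\rangle\langle1|_{\rm flag}.$$

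Then $\mathbb 1-2\Pi$ can be implemented exactly with $O(m\log m)$ two-qubit gates.

*Proof.* For a signal string $x$, let $w(x)=\sum_i(m+1)^{x_i}<D^r$. Its digits in base $m+1$ are the letter counts. So $A$ projects onto the strings with $w(x)=w_0$, for some $w_0$.

Let $\Sigma$ add $w(x)-w_0$ to the counter modulo $D^r$. After a Fourier transform of the counter, this is a product of phases, each involving at most one signal block and one counter qubit [15]. It costs $O(m\log m)$ gates.

We combine two conditions by a commutator, as in Ref. [16]. Define the commuting projectors

$$\Pi_1=|0\rangle\langle0|_{\rm counter}\otimes|1\rangle\langle1|_{\rm flag},\qquad\Pi_2=\Sigma^\dagger\,|0\rangle\langle0|_{\rm counter}\,\Sigma .$$

Their product is $\Pi$. Let $E_1$ apply $X$ to a spare qubit controlled on $\Pi_1$, and let $E_2$ apply $Z$ to the same qubit controlled on $\Pi_2$. By (F5), each costs $O(m\log m)$ gates. Since $X^2=Z^2=\mathbb 1$ and $(XZ)^2=-\mathbb 1$, we have $(E_1E_2)^2=\mathbb 1-2\Pi$. ∎

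*Proof of Theorem 2.*

**Choice of sizes.** Take $H,J,m_0$ from Lemma B.4 and put

$$\eta=\frac1{160DK},\qquad M=\left\lfloor\frac{c_1T}{\log T}\right\rfloor,\qquad s=\left\lceil\log_D(4M^2/\eta)\right\rceil .$$

The constant $c_1\in(0,1]$ is fixed below, before $c$. Let $m$ be the least multiple of $m_0$ with $e^{-mJ}\le M/(10N)$. Then

$$m=\frac1J\log\frac{N\log T}T+O(1)=O(\log N).\tag{B5}$$

A large $c$ forces $T$ to be large. Since $N\ge T$, it also forces $m$ to be large. We may therefore assume that $1\le M\le N$ and that Lemma B.4 applies with

$$\mathbb E[f_A1_{B^c}]\le\eta a,\qquad a=\tau(A).$$

The registers need $O(\log N)$ qubits, so they fit into $n$ qubits. Let $\mathcal Q$ be $\mathcal Q_m$ on the signal, with independent draws from $\nu$ on all other blocks. Then $\mathcal Q\in\mathbb S$.

**The QNN.** Define

$$V(\alpha)=G(\alpha)^\dagger(\mathbb 1-2\Pi)\,G(\alpha).$$

Here $G(\alpha)$ is a product of $M$ reflections $\mathbb 1-2|\theta\rangle\langle\theta|$ on the address and flag. Each $\theta$ is a trainable product of $s+1$ block states. The parameter space is compact, so $C_N$ has minimizers.

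Each reflection is a fixed multiply controlled phase conjugated by trainable single-block unitaries. By (F5) it costs $O(s)=O(\log T)$ gates. Choose $c_1$ so that $G$ and $G^\dagger$ together use at most $T/2$ gates. By Lemma B.5 and $T\ge c\log^2N$, the middle factor also uses at most $T/2$.

**The risk.** Let $\pi=\tau(\Pi)=aD^{-r-1}\le1/2$. For every $\alpha$ we have $\tau(V(\alpha))=1-2\pi$. Lemma B.1 gives

$$R_{\mathcal P}(\alpha)\ge\tfrac23\cdot4\pi(1-\pi)\ge\pi\quad\text{for all }\alpha\text{ and all }\mathcal P\in\mathbb S^{(2)}.\tag{B6}$$

Moreover, $D^r$ is polynomial in $m$ and $H/J<\kappa$. For large $c$, Eq. (B5) therefore gives

$$\pi\ge e^{-mH-O(\log m)}\ge2\left(\frac T{N\log T}\right)^\kappa.\tag{B7}$$

**A setting with small training cost.** Denote the signal, counter, address and flag states of the $j$th training input by $\sigma_j,\gamma_j,\xi_j,\zeta_j$. All of these are independent.

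Let $\mathcal E$ be the event that at most $M$ signals lie in $B$. By Markov's inequality, $\Pr(\mathcal E)\ge9/10$. Choose a set $\mathcal I$ of exactly $M$ indices, as a function of the signals alone, which on $\mathcal E$ contains every $j$ with $\sigma_j\in B$.

For $i\in\mathcal I$, choose a unit vector $v_i$ such that the Householder reflection $\mathbb 1-2|v_i\rangle\langle v_i|$ maps $\zeta_i$ to a multiple of $|0\rangle$. Let $\alpha^*$ be the setting whose reflections are

$$G_i=\mathbb 1-2\,|\xi_i\rangle\langle\xi_i|\otimes|v_i\rangle\langle v_i|,\qquad i\in\mathcal I .$$

Let $y_j\in[0,1]$ be the probability that the flag reads $1$ in the state $G(\alpha^*)|\xi_j\rangle|\zeta_j\rangle$.

Fix $j\in\mathcal I$. The factor $G_j$ maps $|\xi_j\rangle|\zeta_j\rangle$ to $|\xi_j\rangle|0\rangle$, up to a phase. Any other factor $G_i$ moves either of these vectors by at most $2|\langle\xi_i|\xi_j\rangle|$. Telescoping over the factors before and after $G_j$ gives

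$$y_j\le\Big(2\sum_{i\in\mathcal I\setminus\{j\}}|\langle\xi_i|\xi_j\rangle|\Big)^2\le4M\sum_{i\in\mathcal I\setminus\{j\}}|\langle\xi_i|\xi_j\rangle|^2 .$$

Conditioned on all signals and counters, the right side has mean at most $4M^2D^{-s}\le\eta$.

The $j$th loss equals $4x_j(1-x_j)$, where

$$x_j=\langle\psi_j|G^\dagger\Pi G|\psi_j\rangle=f_A(\sigma_j)\,|\langle0|\gamma_j\rangle|^2\,y_j .$$

On $\mathcal E$ it follows that

$$C_N(\alpha^*)\le\bar C:=\frac4N\sum_{j=1}^Nf_A(\sigma_j)\,|\langle0|\gamma_j\rangle|^2\,\big(1_{\sigma_j\notin B}+1_{j\in\mathcal I}\,y_j\big).$$

Independence of the registers gives

$$\mathbb E\bar C\le4D^{-r}(\eta a+\eta a)=8D\eta\pi=\frac{\pi}{20K}.$$

By Markov's inequality, $\bar C\le\pi/(2K)$ with probability at least $9/10$.

**Conclusion.** With probability at least $4/5$, both this bound and $\mathcal E$ hold. Every minimizer then has $C_N(\alpha_{\rm opt})\le C_N(\alpha^*)\le\pi/(2K)$. By Eqs. (B6) and (B7),

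$$R_{\mathcal P}(\alpha_{\rm opt})-K\,C_N(\alpha_{\rm opt})\ge\frac\pi2\ge\left(\frac T{N\log T}\right)^\kappa$$

for all $\mathcal P\in\mathbb S^{(2)}$. ∎
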